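# Estimating Graph Spectral Entropy via Message Passing: What Depth Can Buy

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph spectral entropy measures how evenly a signal spreads over the Laplacian eigenvalues. Gao et al. (2023) use it to regularize attribute imputation, replacing it by a wavelet entropy computed with $K$ rounds of propagation. Their error bound leaves open how much accuracy $K$ rounds can deliver. We determine this up to an absolute constant. On graphs with $N$ nodes and maximum degree $d\ge3$, for every $K$ up to a constant fraction of $N$, the minimax error over all $K$-hop estimators is
$$\tfrac12\log N-\tfrac14\log(1+\log_dK)+O(1).$$
A constant guess has error $\frac12\log N$, so the gain from depth is unbounded but only doubly logarithmic. A shifted wavelet entropy attains the optimum. For the lower bound, we construct one connected graph and two signals with identical $K$-hop views, one of almost zero entropy and one of almost maximal entropy. We also show that a spectral band of width $\delta$ can contain order $N/\sqrt{1+\log_d(1/\delta)}$ distinct eigenvalues, which matches the classical discriminant bound.

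## 1 Introduction

Graph neural networks tend to concentrate a signal on a small part of the spectrum, which is harmful when the task is to reconstruct missing attributes. The Max-Entropy Graph AutoEncoder (MEGAE) of Gao et al. (2023) counters this by rewarding a large graph spectral entropy. To avoid an eigen-decomposition, it uses the entropy of the energies in a tight wavelet frame. The error of this substitution is bounded in terms of the *Coverage*, the number of eigenvalues in the support of a kernel.

In practice the kernels are evaluated through polynomials of order $K$, so each node sees only $K$ hops. The Coverage bound says little here, because a nonzero polynomial vanishes at few points. It also does not say whether a nonlinear network could do better. This suggests a question: *how accurately can $K$ rounds of message passing estimate graph spectral entropy?*

A polynomial of order $K$ resolves about $K$ bands, so one might expect an error of about $\frac12\log(N/K)$. Alternatively, one might expect eigenvalues to cluster so tightly that depth is useless. Both guesses are wrong. Laplacian eigenvalues are algebraic numbers and therefore repel each other. We show that this weak repulsion accounts for the entire worst-case benefit of depth.

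**Contributions.**

- We determine the minimax error of $K$-hop estimation up to an absolute constant, uniformly in size, degree and depth (Theorem 4.1).
- We give an explicit tight frame whose wavelet entropy, after a fixed shift, is optimal among all $K$-hop estimators (Proposition 4.4).
- We construct a matching hard instance. It applies to networks of unlimited width with global pooling, even if they know the graph and its eigenvalues (Proposition 4.5).
- We determine the largest number of distinct eigenvalues in a narrow band, up to a constant factor (Corollary 5.1).

## 2 Related Work

**Spectral Estimation without Eigen-decomposition.** Polynomial evaluation of graph wavelets goes back to Hammond et al. (2011), and MEGAE uses the tight frames of Shuman et al. (2015). The closest result to ours is the Coverage bound of Gao et al. (2023), which is an upper bound for a given frame. Our upper bound adapts their comparison of entropies to Bernstein kernels, which He et al. (2021) used as graph filters. Algorithms and lower bounds are known for estimating the spectral density in Wasserstein distance (Cohen-Steiner et al. 2018; Jin et al. 2023; Peng et al. 2026). That distance does not control entropy, since it barely separates an atom from a tight cluster. Locally indistinguishable inputs are a standard tool against anonymous message passing (Garg et al. 2020). Loukas (2020) treats the different setting of identified nodes and bounded width.

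**Eigenvalues in Short Intervals.** Discriminant bounds on root clusters are classical (Mahler 1964). Thom (2008, Theorem 3.3 and Section 5) applied them to spectra and noted that they give the modulus of continuity $|\log\delta|^{-1/2}$. Proposition 4.2 is this argument. Under structural hypotheses, the stronger modulus $|\log\delta|^{-1}$ holds (Craig and Simon 1983; Bordenave 2026). Grabowski (2015) constructed operators with spectral mass at least of order $|\log\delta|^{-1-\epsilon}$ in $(0,\delta)$. We know of no earlier bounded-degree graphs attaining the exponent $1/2$ with many eigenvalues.

Our construction borrows three ideas. Paths with an exponentially small eigenvalue appear in Grabowski (2015). Resonant pendant graphs create spectral gaps (Schenker and Aizenman 2000). Raising a tiny quantity to a large power underlies the polynomials of Mignotte (1982) and the nonsymmetric matrices of Abrams et al. (2022).

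## 3 Preliminary

Section 3.1 formulates the estimation problem. Sections 3.2 and 3.3 recall the two entropies. Logarithms are natural unless a base is shown.

### 3.1 Problem Formulation

Graphs are simple and unweighted, with no isolated nodes. Write $\tilde A=D^{-1/2}AD^{-1/2}$ and $L=I-\tilde A$. A *signal* is a unit vector $x\in\mathbb R^N$.

**Definition 3.1 ($K$-hop Estimator).** The *$K$-ball* of a node $v$ is the subgraph induced on the nodes within distance $K$ of $v$. It is rooted at $v$, and each node is labeled by its signal value and its degree in $G$. The *$K$-hop view* of $(G,x)$ is the multiset of isomorphism types of all $K$-balls. A *$K$-hop estimator* is any real function of this view.

This covers every permutation-invariant network with $K$ rounds of neighbor aggregation whose inputs are the signal and the degrees. The rounds may be interleaved with global pooling or attention. Indeed, by induction, a node's state after $k$ rounds depends only on its $k$-ball and the $k$-hop view.

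We study
$$\mathcal E(N,d,K)=\inf_{F}\ \sup_{G,x}\ |F(G,x)-\xi_s(x,L)|,$$
where $F$ ranges over $K$-hop estimators, $G$ ranges over graphs with $N$ nodes and degrees at most $d$, and $\xi_s$ is defined next.

### 3.2 Graph Spectral Entropy

**Definition 3.2 (Graph Spectral Entropy).** Let $P_\lambda$ be the projection onto the $\lambda$-eigenspace of $L$, and let $\nu_x(\lambda)=\|P_\lambda x\|^2$. Then
$$\xi_s(x,L)=-\sum_\lambda\nu_x(\lambda)\log\nu_x(\lambda).$$

For a simple spectrum this is the definition of Gao et al. With repeated eigenvalues, their quantity depends on the eigenbasis, and ours is its minimum over eigenbases. Since $0\le\xi_s\le\log N$, the constant guess $\frac12\log N$ has error at most $\frac12\log N$.

### 3.3 Wavelet Entropy

**Definition 3.3 (Wavelet Entropy).** Kernels $\hat g=\{\hat g_m\}$ form a *tight frame* if $\sum_m\hat g_m^2=1$ on the spectrum. The energies $E_m=x^\top\hat g_m^2(L)x$ then sum to one, and
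$$\xi_w(x,L,\hat g)=-\sum_mE_m\log E_m.$$

If every $\hat g_m^2$ is a polynomial of degree at most $2K$, then $\xi_w$ is a $K$-hop estimator. This is because each $E_m$ is a linear combination of the numbers $\langle L^ix,L^jx\rangle$ with $i,j\le K$.

## 4 Estimating Graph Spectral Entropy

Throughout, put
$$S=\frac{N}{\sqrt{1+\log_dK}}.$$

**Theorem 4.1 (Minimax Error).** *There is an absolute constant $C$ such that, for all $d\ge3$, $K\ge1$ and $N\ge CK$,*
$$\tfrac12\log S-C\ \le\ \mathcal E(N,d,K)\ \le\ \tfrac12\log S+3.3.$$

Some condition like $N\ge CK$ is necessary. For $K\ge N$, the view determines the first $2N$ moments of $\nu_x$, hence $\nu_x$ itself, and the error is zero. Section 4.1 gives the upper bound and Section 4.2 gives the lower bound.

### 4.1 Graph Wavelets for the Upper Bound

Let $\mathrm{Cov}(N,d,\delta)$ be the largest number of distinct eigenvalues of $L$ in an interval of length $\delta$, over graphs with $N$ nodes and degrees at most $d$.

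**Proposition 4.2 (Coverage Bound, after Mahler and Thom).** *For $d\ge 3$ and $0<\delta<2$,*
$$\mathrm{Cov}(N,d,\delta)\le1+N\sqrt{\frac{3\log d}{\log(2/\delta)}}.$$

The proof is in Appendix A. Only $\log(1/\delta)$ enters the bound, so kernels of width $K^{-1/2}$ are sufficient.

**Definition 4.3 (Binned Bernstein Frame).** Let $M=\lceil\sqrt K\rceil$. For $0\le m\le M$ and $\lambda\in[0,2]$, set
$$\hat g_m^2(\lambda)=\sum_{\substack{0\le j\le 2K\\ \lfloor Mj/(2K)\rfloor=m}}\binom{2K}{j}\Big(\frac\lambda2\Big)^j\Big(1-\frac\lambda2\Big)^{2K-j}.$$

This frame is tight by the binomial theorem, and it does not depend on the graph.

**Proposition 4.4 (Approximation by Wavelet Entropy).** *For $1\le K\le N$, this frame satisfies*
$$-\log12\ \le\ \xi_s(x,L)-\xi_w(x,L,\hat g)\ \le\ \log(5S)+\log12.$$

The proof is in Appendix B. The estimator $\xi_w+\frac12\log(5S)$ therefore has error at most $\frac12\log(5S)+\log12\le\frac12\log S+3.3$.

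### 4.2 The Hard Instance

**Proposition 4.5 (Indistinguishable Signals).** *There is an absolute constant $C$ with the following property. For $d\ge3$, $K\ge1$ and $N\ge CK$, some connected graph $G$ with $N$ nodes and degrees at most $d$ carries two signals $x,y$ with the same $K$-hop view and*
$$\xi_s(y,L)\le1/K,\qquad\xi_s(x,L)\ge\log S-C.$$

Any $K$-hop estimator errs by at least half the gap on one of these signals, which completes Theorem 4.1. Both signals live on the same graph, so the bound also holds for estimators designed for $G$. It holds in expectation for randomized functions of the view.

We describe the construction here and analyze it in Appendix C. Fix a large absolute constant $n_0$, and set
$$q=\min(d-1,K+1),\quad n=n_0+\big\lceil\sqrt{\log_qK}\big\rceil,\quad Q=q^{n^2},\quad p=20n,\quad\mu_0=q^{-1/2}.$$
Then $q\ge2$, $Q\ge K$ and $n=O(\sqrt{1+\log_dK})$.

**Masses.** We first build a graph $T$ with integer *masses* satisfying $\deg_Tv\le\omega(v)\le q+1$. Its matrix $B$ has entry $(\omega(u)\omega(v))^{-1/2}$ on each edge $uv$, and zeros elsewhere. Appendix C.6 realizes $B$ as the restriction of $\tilde A$ to an invariant subspace of an unweighted graph.

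**Cells.** We use two kinds of pendant path, with masses listed from the free end.

- A *tooth* has masses $1,q$.
- A *resonator* starts with $n$ nodes of mass $q+1$. If $q\ge3$, these are followed by one node of mass $2$. If $q=2$, they are followed by masses $2,2,2,3,2,3,2$.

A *barrier* is a path of $p$ nodes of mass $3$, each carrying a tooth. A *well* is a node of mass $\max(q,3)$ carrying a resonator. A *cell* consists of a barrier, a well and a barrier, joined in series.

A cell has an eigenvalue $\mu_*$ that is within $q^{1-n}$ of the tooth eigenvalue $\mu_0$ but different from it. Near $\mu_*$, every barrier node damps a wave by a factor $q^{-\Omega(n)}$. Thus $O(n)$ nodes produce a coupling of size $q^{-\Omega(n^2)}$, and this coupling is not zero.

**Arms.** A *wire* is a path of $\ell$ nodes of mass $2$. Here $\ell=j_0(2K+2n+1)$, for an integer $1\le j_0\le1000$ chosen in Appendix C.3. Put
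$$r=6+\lceil\ell/n\rceil,\qquad t=\lfloor N/(1100rn)\rfloor.$$
An *arm* consists of a cell, a wire and $r$ further cells in series. Its *spine* is the path left after deleting the teeth and resonators.

The graph $T$ has two components. The component $T_0$ is a cell followed by a wire. The component $T_1$ is a cycle of $t$ nodes of mass $3$, each joined to the last spine node of its own arm.

```
T0:    [cell  ]------wire------

arm:   [cell 0]------wire------[cell 1]-[cell 2]- ... -[cell r]--(cycle node)
```

**Signals.** We place the same filtered cell eigenvector on $T_0$, giving $y$, and on cell 0 of arm 1, giving $x$. The wire hides the difference from every $K$-ball. In $T_0$ the signal is almost an eigenvector. In $T_1$ it resonates with about $rt\asymp N/n$ other cells, and its energy splits among that many eigenvalues.

## 5 Consequences

**Depth and Regularization.** Within the range of Theorem 4.1, beating the constant guess by $u$ nats requires $\log_d(dK)=\Omega(e^{4u})$. Bounded error requires $K=\Omega(N)$. The entropy loss of MEGAE, computed with order-$K$ filters, is a $K$-hop estimator for every choice of weights. It therefore takes the same value on the two signals of Proposition 4.5. On the positive side, Proposition 4.4 shows that our wavelet entropy never exceeds $\xi_s$ by more than $\log12$, so maximizing it raises a valid lower bound on $\xi_s$.

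**Sharp Coverage.** The same graphs show that Proposition 4.2 has the right order.

**Corollary 5.1.** *For $d\ge3$, $0<\delta\le1$ and $N\ge C/\delta$, with absolute constants,*
$$\mathrm{Cov}(N,d,\delta)=\Theta\!\left(\frac N{\sqrt{1+\log_d(1/\delta)}}\right).$$

The proof is in Appendix D. Thus the exponent $1/2$ from Thom's method cannot be improved uniformly over normalized Laplacians, even for connected graphs of maximum degree three. The graph and the position of the band depend on $\delta$.

**Discussion.** These are worst-case results with large, unoptimized constants. They do not conflict with the empirical gains reported for MEGAE, and we ran no experiments. Node identifiers, eigenvector encodings and exact rational filters lie outside Definition 3.1. We have not located the transition in the range $N/C<K<N$.

## 6 Conclusion

On bounded-degree graphs, $K$ rounds of message passing improve on a constant guess of graph spectral entropy by $\frac14\log\log K+O(1)$. A shifted wavelet entropy achieves this gain, and no $K$-hop network achieves more. The rate is set by how many distinct eigenvalues can fit in one narrow band.

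# Technical Appendix

- Section A proves Proposition 4.2.
- Section B proves Proposition 4.4.
- Section C proves Proposition 4.5.
- Section D proves Corollary 5.1.

## A Proof of Proposition 4.2

The eigenvalues $\mu=1-\lambda$ of $\tilde A$ are the roots of $\det(\mu D-A)\in\mathbb Z[\mu]$, whose leading coefficient is at most $d^N$. Let $P$ be the primitive integer polynomial having the distinct eigenvalues $\mu_1,\dots,\mu_k$ as simple roots. By Gauss's lemma, its leading coefficient $b$ satisfies $|b|\le d^N$.

The discriminant of $P$ is a nonzero integer, and all its roots lie in $[-1,1]$. If $c\ge1$ of the roots lie in an interval of length $\delta$, then
$$1\le|b|^{2k-2}\prod_{i\ne j}|\mu_i-\mu_j|\le d^{2N^2}2^{N^2}(\delta/2)^{c(c-1)}.$$
Hence $(c-1)^2\log(2/\delta)\le3N^2\log d$. ∎

## B Proof of Proposition 4.4

Draw $\Lambda$ from $\nu_x$, and then draw $b$ from $\mathrm{Bin}(2K,\Lambda/2)$. Put $X=\lfloor M\Lambda/2\rfloor$ and $Y=\lfloor Mb/(2K)\rfloor$. Writing $H$ for Shannon entropy, we have $H(\Lambda)=\xi_s$ and $H(Y)=\xi_w$.

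The binomial variance gives
$$\mathbb E|Y-X|\le1+\frac M{2\sqrt{2K}}\le2.$$
Gibbs' inequality against the distribution $\frac132^{-|k|}$ on $\mathbb Z$ yields $H(Y-X)\le\log3+2\log2=\log12$. Each of $X$ and $Y$ is determined by the other together with $Y-X$. Therefore
$$|H(X)-H(Y)|\le\log12.$$

Each value of $X$ confines $\Lambda$ to an interval of length $2/M$. Such an interval contains at most $5S$ distinct eigenvalues. If $K\le d$, this holds because $N\le\sqrt2S$. If $K>d$, Proposition 4.2 gives the bound
$$1+N\sqrt{6/\log_dK}\le1+\sqrt{12}\,S\le5S,$$
where $S\ge1$ because $K\le N$. Thus $0\le H(\Lambda)-H(X)\le\log(5S)$, and the proposition follows. ∎

## C Proof of Proposition 4.5

Inequalities that require $n_0$ to be large hold uniformly in $q\ge2$ and $K\ge1$. Since $n\le n_0+K$, we have $rn=O(K)$. We may therefore choose $C$ so that $N\ge CK$ implies $t\ge3$. Then
$$rt\ge\frac N{2200n},\qquad\ell\le5000Q,\qquad r\le Q^2,\qquad|T_0|\le Q^2.\tag{1}$$

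Until Section C.6, spectral measures and entropies refer to $B$. Its spectrum lies in $[-1,1]$ because $\omega\ge\deg_T$. With $f=\psi/\sqrt\omega$, the equation $B\psi=\mu\psi$ reads
$$\mu\,\omega(v)f(v)=\sum_{u\sim v}f(u).\tag{2}$$
By the eigenvalues of a part of $T$ we mean those of the corresponding principal submatrix of $B$. Let $Z$ be the set of eigenvalues of a tooth or a resonator. Then $|Z|\le n+9\le2n$.

For $\mu\notin Z$, equation (2) determines $f$ on each pendant path, linearly, from the value at its spine node. After this elimination, (2) says that a *potential* times $f(v)$ equals the sum of $f$ over the remaining neighbors of $v$. The potential is $2\mu$ on a wire. We call it $V(\mu)$ on a barrier and $W(\mu)$ at a well.

### C.1 The resonator

Consider a pendant path with masses $\omega_1,\dots,\omega_k$, attached to a node of mass $\omega_{k+1}$. For $\mu\neq0$, put $s=\mu^{-2}$ and
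$$\Delta_{-1}=0,\qquad\Delta_0=1,\qquad\Delta_j=\omega_j\Delta_{j-1}-s\Delta_{j-2}.$$
Equation (2) gives $f_{j+1}=\mu^j\Delta_jf_1$ along the path. Thus $\mu$ is an eigenvalue of the path exactly when $\Delta_k=0$. Otherwise the potential at the attachment node is $\mu\Delta_{k+1}/\Delta_k$. Where defined, the ratios $u_j=\Delta_j/\Delta_{j-1}$ satisfy $u_j=\omega_j-s/u_{j-1}$.

Let $I_0=[\mu_0-2q^{1-n},\mu_0)$.

**Lemma C.1.** *Every eigenvalue of the resonator is at distance at least $\frac12q^{-n/2}$ from $I_0$. On the closure of $I_0$ we have $3\le W'\le5q^n$. Moreover,*
$$q^{-n-2}\le W(\mu_0)\le q^{1-n}.$$

*Proof.* Suppose $|s-q|\le\kappa$, where $\kappa\le1/8$ is a small absolute constant. We have $u_1=q+1$ and $u_{j+1}-q=(u_j-s)/u_j$ for $j<n$. Induction gives $u_j\ge q-\frac14\ge\frac74$ for $j\le n$, and then
$$|u_n-q|\le(4/7)^{n-1}+\tfrac43\kappa.$$

If $q\ge3$, then $u_{n+1}=2-s/u_n>0$, so $\Delta_{n+1}\ne0$.

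If $q=2$, the ratios $\Delta_{n+i}/\Delta_n$ for $1\le i\le7$ are fixed polynomials in $(s,1/u_n)$. At $(2,\frac12)$ their values are
$$1,\ 0,\ -2,\ -6,\ -8,\ -12,\ -8.$$
So $\Delta_{n+7}\ne0$ when $\kappa$ is small and $n_0$ is large.

The condition $|s-q|\le\kappa$ holds whenever $|\mu-\mu_0|\le q^{-n/2}$. This proves the first claim.

Let $B_R$ be the matrix of the resonator, and let $e_k$ be the coordinate vector of its last node. Then
$$W(\mu)=\max(q,3)\,\mu-\omega_k^{-1}\langle e_k,(\mu-B_R)^{-1}e_k\rangle.$$
Differentiating gives $3\le W'\le q+1+4q^n\le5q^n$.

Finally, take $s=q$. Induction gives $u_j=(q^{j+1}-1)/(q^j-1)$ for $j\le n$. Hence $u_n=q+\varepsilon$, where
$$\varepsilon=\frac{q-1}{q^n-1}\in[q^{-n},q^{1-n}].$$
For $q\ge3$, the next two ratios are $\frac{q+2\varepsilon}{q+\varepsilon}$ and $\frac{q\varepsilon}{q+2\varepsilon}$. For $q=2$, the next eight are
$$\frac{2+2\varepsilon}{2+\varepsilon},\quad\frac{\varepsilon}{1+\varepsilon},\quad-\frac2\varepsilon,\quad3+\varepsilon,\quad\frac{4+2\varepsilon}{3+\varepsilon},\quad\frac{3+2\varepsilon}{2+\varepsilon},\quad\frac{2+2\varepsilon}{3+2\varepsilon},\quad\frac\varepsilon{1+\varepsilon}.$$
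In both cases the last ratio equals $W(\mu_0)/\mu_0$ and lies in $[\varepsilon/2,\varepsilon]$. ∎

### C.2 The cell and the signals

A tooth has eigenvalues $\pm\mu_0$. For $\mu\in I_0$,
$$V(\mu)=3\mu+\frac\mu{1-q\mu^2}\ge\frac1{3q(\mu_0-\mu)}\ge1+q^{n/2}.$$
Define $U_0=1$, $U_1=V$ and $U_{j+1}=VU_j-U_{j-1}$, so that $U_{j+1}\ge(V-1)U_j$. Put $a=U_{p-1}/U_p$ and $\beta=1/U_p$. On $I_0$,
$$0<a\le\min\{q^{-n/2},\,6q(\mu_0-\mu)\},\qquad0<\beta\le q^{-np/2}=Q^{-10}.\tag{3}$$

Since $V>2$, the equations on a barrier have a unique solution for any values $f_L,f_R$ at its two outside neighbors. A missing neighbor counts as $0$. By Cramer's rule, the values at the two ends of the barrier are
$$af_L+\beta f_R\quad\text{and}\quad\beta f_L+af_R.\tag{4}$$

**Lemma C.2.** *A cell has an eigenvalue $\mu_*$ with $2q^{-3n}\le\mu_0-\mu_*\le q^{1-n}$. It has a corresponding unit eigenvector $\varphi$ that is symmetric under exchanging the two barriers, and whose entries at the ends of the spine are at most $Q^{-10}$ in absolute value.*

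*Proof.* By Lemma C.1 and (3), the continuous function $W-2a$ is negative at $\mu_0-q^{1-n}$ and tends to $W(\mu_0)>0$ as $\mu\uparrow\mu_0$. Let $\mu_*$ be a zero between these points. Then
$$q^{-n-2}\le W(\mu_0)-W(\mu_*)+2a(\mu_*)\le(5q^n+12q)(\mu_0-\mu_*),$$
which gives the lower bound on $\mu_0-\mu_*$.

Set $f=1$ at the well and solve on both barriers, with value $0$ outside the cell. The equation at the well is $W=2a$, which holds at $\mu_*$. The end values are $\beta$. The ends have mass $3$ and the well has mass at least $3$, so normalizing $\sqrt\omega f$ gives the required $\varphi$. ∎

Put
$$J=[\mu_*-Q^{-2},\mu_*+Q^{-2}],\qquad h(\mu)=\prod_{\zeta\in Z}(\mu-\zeta).$$
The two lemmas give $J\subset I_0$ and $\operatorname{dist}(J,Z)\ge q^{-3n}$. Consequently,
$$\min_J|h|\ge Q^{-6},\qquad\frac{\max_J|h|}{\min_J|h|}\le(1+2Q^{-2}q^{3n})^{2n}\le2,\qquad\max_{[-1,1]}|h|\le 2^{2n}\le Q.\tag{5}$$

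Place $\varphi$ on cell 0 of arm 1, extend it by zero, and define
$$x=\frac{h(B)\varphi}{\|h(B)\varphi\|}.$$
Define $y$ in the same way from the cell of $T_0$. Each signal is supported on its cell and the first $2n$ nodes of its wire, and the two agree at corresponding nodes.

The vector $(B-\mu_*)\varphi$ is supported on the first wire node and has norm at most $Q^{-10}$. Chebyshev's inequality gives $\nu_\varphi(J)\ge\frac12$, so
$$\|h(B)\varphi\|^2\ge\tfrac12\min_Jh^2.\tag{6}$$
By (5) and (6), $\|(B-\mu_*)x\|\le\sqrt2Q^{-3}$, and the same holds for $y$. Applying Chebyshev's inequality again, and using that $h$ vanishes on $Z$, we obtain
$$\nu_x(J^c)\le\eta,\qquad\nu_y(J^c)\le\eta,\qquad\nu_x(Z)=0,\qquad\text{where }\eta=2Q^{-2}.\tag{7}$$

### C.3 The wire and the entropy of $y$

For $\mu\in J$, write $\mu=\cos\theta$ with $\pi/4<\theta<\pi/2$. By Dirichlet's approximation theorem, we can choose $1\le j_0\le1000$ so that $\ell\arccos\mu_*$ is within $2\pi/1000$ of $2\pi\mathbb Z$. On $J$, the number $\ell\theta$ differs from this value by at most $\sqrt2\,\ell Q^{-2}$. By (1), it therefore stays within $1/40$ of $2\pi\mathbb Z$.

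In particular $\sin((\ell+1)\theta)\ne0$, so the wire equations have a unique solution for any two outside values. The map from the outside values to the two end values is
$$\Gamma_1=\frac1{\sin((\ell+1)\theta)}\begin{pmatrix}\sin\ell\theta&\sin\theta\\ \sin\theta&\sin\ell\theta\end{pmatrix}.$$
Each entry is within $1/20$ of the corresponding entry of $\Gamma_0=\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

**Lemma C.3.** *The entropy of $\nu_y$ is at most $1/K$.*

*Proof.* Deleting the well from $T_0$ leaves three pieces: a resonator, a barrier, and a barrier joined to a wire. The first two have no eigenvalue in $J$.

For the third, take a solution at $\mu\in J$. Let $b$ and $w$ be its values at the adjacent ends of the barrier and the wire. Then $b=aw$ and $w=(\Gamma_1)_{11}b$. This forces $b=w=0$, so the solution vanishes by uniqueness.

By Cauchy interlacing, $T_0$ has at most one eigenvalue in $J$. Using (7) and (1), the entropy is at most
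$$\eta\log(e/\eta)+\eta\log|T_0|\le1/Q\le1/K.\qquad∎$$

### C.4 Spreading along an arm

**Lemma C.4.** *Let $B\psi=\mu\psi$ with $\mu\in J$, and fix an arm. Let $\varphi_k$ be the copy of $\varphi$ on its cell $k$, and put $c_k=\langle\varphi_k,\psi\rangle$. Then*
$$c_0^2\le\frac{500}r\sum_{k=1}^rc_k^2\le\frac{500}r\,\|\psi|_{\rm arm}\|^2.$$

*Proof.* The second inequality is Bessel's. We prove the first in three steps.

*Step 1: equations for the wells.* Consider two consecutive wells, and let $\mathbf f$ be the pair of values of $f$ there. Two barriers lie between them. Let $\mathbf b$ be the pair of values at the barrier ends facing away from the wells, and let $\mathbf w$ be the pair at the outside neighbors of those ends.

By (4), $\mathbf b=\beta\mathbf f+a\mathbf w$. Also $\mathbf w=\Gamma_i\mathbf b$, where $i=1$ if the wire separates the barriers and $i=0$ if they are adjacent. So the barrier nodes next to the wells have values
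$$a\mathbf f+\beta\mathbf w=a\mathbf f+\beta^2\begin{pmatrix}\gamma_i&\tau_i\\ \tau_i&\gamma_i\end{pmatrix}\mathbf f,\qquad\text{where }\begin{pmatrix}\gamma_i&\tau_i\\ \tau_i&\gamma_i\end{pmatrix}=(I-a\Gamma_i)^{-1}\Gamma_i=\Gamma_i+O(a).$$

Let $f_k$ be the value at the well of cell $k$, and put $z=\big((W-2a)\beta^{-2}-2\gamma_0\big)/\tau_0$. The equations at the wells become
$$\begin{aligned}(z+\delta_0)f_0&=\tau f_1,\\(z+\delta_1)f_1&=\tau f_0+f_2,\\ zf_k&=f_{k-1}+f_{k+1}\qquad(2\le k<r).\end{aligned}\tag{8}$$
Here $\tau=\tau_1/\tau_0$, $\delta_0=(2\gamma_0-\gamma_1)/\tau_0$ and $\delta_1=(\gamma_0-\gamma_1)/\tau_0$. By (3) and Section C.3, each of $|\tau-1|$, $|\delta_0|$ and $|\delta_1|$ is at most $1/10$.

*Step 2: the $c_k$ also satisfy (8).* Since $\varphi$ is symmetric, $c_k$ depends only on the symmetric part of $f$ on cell $k$. That part satisfies (2) at every node of the cell except possibly the two ends of its spine. It equals $f_k$ at the well, and hence $Wf_k/2$ at both spine neighbors of the well. The barrier recurrence and the pendant equations determine all its other values. So it equals $f_k$ times a vector that depends only on $\mu$. Thus $(c_k)$ is a scalar multiple of $(f_k)$.

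*Step 3: solutions of (8) cannot concentrate at $k=0$.* Write $\Sigma=\sum_{k=1}^rc_k^2$.

If $|z|\ge2$, then $|c_1|\ge\frac{1.9}{1.1}|c_0|$ and $|c_2|\ge1.9|c_1|-1.1|c_0|\ge|c_1|$. By induction $|c_k|$ is nondecreasing, so $c_0^2\le\Sigma/r$.

If $|z|<2$, write $z=2\cos\alpha$. The last line of (8) gives $c_k+c_{k+2j}=2\cos(j\alpha)c_{k+j}$ whenever $k\ge1$ and $k+2j\le r$. Hence
$$c_k^2\le5(c_{k+j}^2+c_{k+2j}^2).$$
For $k\in\{1,2\}$, sum this over $1\le j\le\lfloor r/2\rfloor-1$. There are at least $r/4$ terms, so $c_k^2\le40\Sigma/r$. Finally, $|c_0|\le(2.1|c_1|+|c_2|)/0.9$, which gives $c_0^2\le500\Sigma/r$. ∎

### C.5 The entropy of $x$

Lemma C.4 controls the energy inside $J$. The energy outside $J$ is small, but for fixed $K$ it does not tend to zero as $N$ grows. The cycle serves to spread this part too.

**Lemma C.5.** *Every atom of $\nu_x$ has mass at most $2/t$. Every atom in $J$ has mass at most $8000/(rt)$.*

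*Proof.* We first show that an eigenvalue $\mu\notin Z$ of $T_1$ has multiplicity at most two. Run the spine recurrence from the free end of an arm. This shows that on arm $j$ and its cycle node, $f$ equals a scalar $\sigma_j$ times one fixed nonzero solution. Let $F_-$ and $F_+$ be the values of that solution at the last spine node and at the cycle node. They are not both zero, because the recurrence is reversible. The equation on the cycle is
$$(3\mu F_+-F_-)\sigma_j=F_+(\sigma_{j-1}+\sigma_{j+1}).$$
If $F_+=0$, all $\sigma_j$ vanish. Otherwise two consecutive $\sigma_j$ determine the rest. This proves the multiplicity bound.

By (7), no atom of $\nu_x$ lies in $Z$. Let $x^{(1)},\dots,x^{(t)}$ be the rotations of $x$ around the cycle. They are orthonormal and have the same spectral measure. Summing over an orthonormal basis of the $\mu$-eigenspace of $T_1$ gives
$$t\,\nu_x(\mu)=\sum_\psi\sum_{j=1}^t\langle x^{(j)},\psi\rangle^2\le2.$$
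For $\mu\in J$, equations (5) and (6) and Lemma C.4, applied on arm $j$, give
$$\langle x^{(j)},\psi\rangle^2=\frac{h(\mu)^2c_0^2}{\|h(B)\varphi\|^2}\le8c_0^2\le\frac{4000}r\,\|\psi|_{{\rm arm}\ j}\|^2.$$
Summing over $j$ and over the at most two vectors $\psi$ proves the second claim. ∎

By Lemma C.5, (7) and (1), the entropy of $\nu_x$ is at least
$$\nu_x(J)\log\frac{rt}{8000}+\nu_x(J^c)\log\frac t2\ \ge\ \log\frac{rt}{8000}-\eta\log r\ \ge\ \log S-O(1).\tag{9}$$

### C.6 Realization as a connected unweighted graph

**The graph.** Call $\omega(v)-\deg_Tv$ the *deficit* of $v$. It is at most $q$. Divide the nodes of positive deficit into four classes:

1. those in the cell of $T_0$;
2. those in cell 0 of arm 1;
3. the last wire node of $T_0$;
4. all remaining ones, which lie in $T_1$.

Cut each class into groups of size $\lfloor q/2\rfloor$, allowing one smaller group per class. Cut the first two classes identically.

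Take two copies of $T$, with nodes $v^+$ and $v^-$. For each group, add as many *hub* nodes as its largest deficit. If $v$ has deficit $k$, join both $v^+$ and $v^-$ to the first $k$ hubs of its group. Now $v^\pm$ has degree $\omega(v)$, and each hub has degree between $2$ and $q$.

There are at most $3|T|+4q$ hubs. A cell has at most $122n$ nodes and $\ell\le rn$, so
$$|T|\le150rn(t+1)\le200rnt.$$
Since $q\le\ell\le rn$, the number of nodes so far is at most $5|T|+4q\le1100rnt\le N$.

Join the hub of class 3 to a hub of class 4 by a path, with enough new interior nodes to bring the total to $N$. The resulting graph $G$ is connected, and its degrees are at most $q+1\le d$.

**The entropies.** For a vector $\psi$ on $T$, let $\iota\psi$ equal $\pm\psi(v)/\sqrt2$ at $v^\pm$ and $0$ elsewhere. The map $\iota$ is an isometry. The contributions of $v^+$ and $v^-$ cancel at every hub, so $\tilde A\iota=\iota B$. Hence $\iota x$ and $\iota y$ have the spectral measures computed above, after the change of variable $\lambda=1-\mu$. Lemma C.3 and (9) give the two entropy bounds.

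**The views.** Let $\Omega_0$ consist of both copies of $T_0$ and the hubs of class 1. Let $\Omega_1$ consist of both copies of cell 0 and the wire of arm 1, together with the hubs of class 2. The natural isomorphism between these induced subgraphs preserves degrees in $G$ and carries $\iota y$ to $\iota x$.

Only the last wire nodes of $\Omega_i$ have neighbors outside $\Omega_i$. They are at distance at least $\ell-2n\ge2K+1$ from the support of the signal in $\Omega_i$. So every $K$-ball that meets this support lies inside $\Omega_i$.

Let $\pi$ exchange the nodes within distance $K$ of the two supports, using the isomorphism, and fix all other nodes. For an exchanged node $v$, the ball at $v$ labeled by $\iota x$ is isomorphic to the ball at $\pi(v)$ labeled by $\iota y$. For a fixed node, both signals vanish on its ball. The two $K$-hop views are therefore equal, and $\iota x,\iota y$ are the required signals. ∎

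## D Proof of Corollary 5.1

The upper bound follows from Proposition 4.2 and the trivial bound $\mathrm{Cov}\le N$. The additive $1$ is absorbed because $N\ge1/\delta$.

For the lower bound, use the graph of Appendix C with $K=\lceil1/\delta\rceil$. The interval $J$ has length $2Q^{-2}\le\delta$, and $\nu_x(J)\ge\frac12$ by (7). By Lemma C.5, $J$ contains at least $rt/16000$ distinct eigenvalues of $\tilde A$. By (1), this number is
$$\Omega(N/n)=\Omega\Big(N\big/\sqrt{1+\log_d(1/\delta)}\Big).\qquad∎$$
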